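# Statistical Limits for Global Optima of ℓ₁-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for stationary points of regularized neural networks treats the global optimum as the standard to be matched. We ask whether the global optimum deserves this role. Consider least squares with an $\ell_1$-penalty on all weights of a sufficiently wide ReLU network with $L$ weight matrices, $n$ samples, and $d\ge2\log_2n$ inputs. We prove that the best-tuned global optimum has worst-case excess risk $(\min\{d,n\}/n^{3/2})^{1/L}$ up to logarithmic factors. The lower bound holds for all tuning parameters simultaneously. Suitably tuned local minima of the same objective are polynomially better for every $L\ge3$. They are also better for shallow networks, linear or ReLU, once $d$ is polynomially larger than $\sqrt n$. Finally, we determine the power to which the penalty must be raised to close the gap.

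## 1 Introduction

Training algorithms rarely return global optima. Taheri et al. (2025) therefore study stationary points of least squares with an additive $\ell_1$-penalty on all weights of a shallow network. They aim to show that such points generalize about as well as global optima, at a rate of roughly $n^{-1/2}$.

This benchmark rate, however, comes from other estimators, which constrain some weights and penalize only a scale (Taheri et al., 2021; Lederer, 2022). That leaves the converse question: *does the global optimum generalize as well as the good stationary points?*

In general, it does not. Multiplying the output of a network by $P$ multiplies its minimal penalty only by $P^{1/L}$, so large networks are comparatively cheap. A small tuning parameter lets a distant network win by fitting the noise. A tuning parameter large enough to prevent this causes a large bias. Local minima need not compete with distant networks and so avoid the conflict.

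**Paper contribution**

1. For linear networks with independent inputs and $\sqrt n\ll d\le n$, we show that a local minimum beats every global optimum at every tuning parameter by a polynomial factor (Theorem 1).
2. For ReLU networks of any fixed depth, we determine the rate of the best-tuned global optimum in both $n$ and $d$ (Theorems 3 and 4) and compare it with that of local minima (Theorem 2).
3. We show that the least power of the $\ell_1$-norm that closes the gap jumps from $L/2$ to $L$ at $d\approx\sqrt n$ (Theorem 5).

**Paper outline** Sections 2 and 3 treat linear and ReLU networks. Section 4 discusses earlier work. Section 5 states the technical results, Section 6 treats powers of the penalty, and Section 7 concludes. All proofs are in the Appendix.

**Notations** Norms $\|\cdot\|_1$ are entrywise. We write $\langle g,h\rangle_n:=n^{-1}\sum_ig(x_i)h(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\mathbb R^n$. The norm $\|\cdot\|$ is that of $L^2(Q)$, where $Q$ is the input distribution. The positive constants $c,C,\nu$ depend only on $L$, and on $\eta$ and $\alpha$ where these appear. They may change between occurrences, and $n$ is assumed to exceed such a constant.

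## 2 Statistical limits for linear neural networks

We observe $y_i=f^*(x_i)+u_i$ for $i\le n$. For $L\ge2$, we consider the networks
$$f_\theta(x):=W_L\sigma\bigl(W_{L-1}\cdots\sigma(W_1x)\bigr),\qquad W_l\in\mathbb R^{w_l\times w_{l-1}},\quad w_0=d,\quad w_L=1,$$
where $\theta=(W_1,\dots,W_L)$. The activation $\sigma$ is the identity in this section and ReLU in the next. We denote the number of parameters by $p$ and set $\ell:=\log(np)$ and $D:=\min\{d,n\}$.

**Assumption 1 (Model Assumptions).**

1. The target is $f^*=f_{\theta^*}$ with $\|\theta^*\|_1\le L$.
2. The $x_i$ are i.i.d. from a distribution $Q$ on $[-1,1]^d$.
3. The $u_i$ are i.i.d. standard Gaussian and independent of the inputs.

For $r>0$, the objective is
$$F_r[\theta]:=\|y-f_\theta\|_n^2+r\|\theta\|_1.\tag{1}$$
The case $L=2$ is the objective of Taheri et al. (2025). We write $\hat\theta$ for an arbitrary global minimizer. The excess generalization risk and the in-sample error are
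$$\operatorname{err}[\theta]:=\|f_\theta-f^*\|^2,\qquad\operatorname{err}_X[\theta]:=\|f_\theta-f^*\|_n^2.$$

**Theorem 1 (Global Optima and Local Minima of Linear Networks).** *Fix $\eta\in(0,1/2]$. Let $n^{1/2+\eta}\le d\le n$, let $Q$ be uniform on $\{\pm1\}^d$, and let the widths be arbitrary. Set*
$$\rho_{\rm lin}:=\frac1{\sqrt n}\Bigl(\frac d{\sqrt n}\Bigr)^{1-1/L}.$$
*There is a target satisfying Assumption 1 such that, with probability at least $1-C/d$:*

1. *For every $r>0$, every global optimum has $\operatorname{err}[\hat\theta]\ge c\rho_{\rm lin}$.*
2. *For every $r\le c\rho_{\rm lin}$, every global optimum has $\operatorname{err}[\hat\theta]\ge cd/n$.*
3. *For every $r\ge\nu\ell^{3/4}/\sqrt n$, there is a local minimum $\tilde\theta$ with $\operatorname{err}[\tilde\theta]\le Cr$.*

For example, take $L=2$, $d=n$, and polynomial width. The oracle tuning parameter of Taheri et al. (2025) has order $(\log n)^{3/2}\sqrt{\ell/n}$, so Parts 2 and 3 both apply. At this tuning parameter, the global optimum is inconsistent, while a non-global local minimum has rate $n^{-1/2}$ up to logarithms. No other tuning brings the global optimum below order $n^{-1/4}$.

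Since Part 1 is simultaneous in $r$, it covers data-driven tuning. It also covers layer-specific penalties $\sum_lr_l\|W_l\|_1$. Indeed, if $r$ is the geometric mean of the $r_l>0$, the rescaling $W_l\mapsto(r_l/r)W_l$ turns that objective into (1) without changing the network function.

## 3 Statistical limits for ReLU neural networks

Define
$$\rho_{\rm loc}:=\Bigl(\frac{\min\{d,\sqrt n\}}{n^{3/2}}\Bigr)^{1/2},\qquad\rho_{\rm glo}:=\Bigl(\frac{\min\{d,n\}}{n^{3/2}}\Bigr)^{1/L}.$$
Note that $\rho_{\rm loc}\le\min\{n^{-1/2},\rho_{\rm glo}\}$. The next two theorems hold for both activations and all widths.

**Theorem 2 (Statistical Guarantees for Local Minima).** *Under Assumption 1, the following holds with probability at least $1-C/n$ for all $r\ge\nu\ell^{3/4}\rho_{\rm loc}$. If $\|\theta\|_1\le3L$ and $F_r[\theta]\le F_r[\theta^*]+r$, then*
$$\|\theta\|_1\le2L\qquad\text{and}\qquad\operatorname{err}[\theta]+\operatorname{err}_X[\theta]\le Cr.$$
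*In particular, every minimizer of $F_r$ over $\{\|\theta\|_1\le3L\}$ is a local minimum of the unconstrained objective and satisfies these bounds.*

A continuous descent path that starts at such a $\theta$ cannot enter the shell $2L<\|\theta\|_1\le3L$. The guarantee therefore holds along the whole path.

**Theorem 3 (Statistical Guarantees for Global Optima).** *Under Assumption 1, with probability at least $1-C/n$, every global optimum for every $r\ge\nu\ell^{3/4}\rho_{\rm glo}$ satisfies*
$$\operatorname{err}[\hat\theta]+\operatorname{err}_X[\hat\theta]\le Cr.$$

Our main result shows that this slower rate is unavoidable.

**Theorem 4 (Statistical Limits for Global Optima of ReLU Networks).** *Let $d\ge2\log_2n$, $p\le n^{\log n}$, and $w_1\ge8n/D$, and let all other hidden widths be at least two. There are a distribution $Q$ with centered, pairwise independent coordinates and a target, both satisfying Assumption 1, such that with probability at least $1-C/n$:*

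1. *For every $r>0$, every global optimum has $\operatorname{err}[\hat\theta]\ge c\rho_{\rm glo}/\ell^7$.*
2. *For every $r\le c\rho_{\rm glo}/\ell^{3/4}$, every global optimum has $\operatorname{err}[\hat\theta]\ge c$.*

*For the uniform distribution on $\{\pm1\}^d$, there is a target for which the same holds with $\operatorname{err}+\operatorname{err}_X$ in place of $\operatorname{err}$.*

The proofs explain the rate: up to logarithms, $1/\rho_{\rm glo}$ is the $\ell_1$-norm needed to fit a constant fraction of the noise. The width condition includes the square networks $w_1=d$ of Taheri et al. (2025) once $d\ge\sqrt{8n}$. Table 1 shows some of the resulting rates.

*Table 1: Rates at the best tuning parameters of Theorems 2 and 3, up to logarithms. The rows for global optima are sharp by Theorem 4.*

| | $d=n^{1/4}$ | $d=n^{1/2}$ | $d=n^{3/4}$ | $d\ge n$ |
|---|---|---|---|---|
| Local minimum, any $L$ | $n^{-5/8}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
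| Global optimum, $L=2$ | $n^{-5/8}$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ |
| Global optimum, $L=3$ | $n^{-5/12}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/6}$ |

## 4 Related literature

The closest work is Taheri et al. (2025), which supplies the objective, the comparison with global optima, and the focus on points of moderate norm. We do not use its theorems. Its Theorem 1, stated for all stationary points of moderate norm, needs a further hypothesis: the origin is always such a point and has excess risk $\|f^*\|^2$. The condition on the objective value in our Theorem 2 deals with this.

Taheri et al. (2021) remark that additive penalties are hard to analyze and introduce scale regularization instead. In our notation, their penalty is proportional to $\|\theta\|_1^L$. Bounds of order $n^{-1/2}$ for norm-constrained networks appear in Neyshabur et al. (2015), Golowich et al. (2018), and Barron & Klusowski (2019). Golestaneh et al. (2024) give a lower bound of this order for large $d$. To our knowledge, matching bounds for the global optimum of (1) have not appeared. We borrow the rescaling of weights and the layer-by-layer contraction argument from this literature.

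It is known that additive weight penalties induce concave penalties on functions (see Zhang & Wang, 2022). Ziyin & Ueda (2022) study the resulting collapse to zero for deep linear networks with weight decay and propose a higher power of the norm as a remedy. Good local minima are a classical theme in non-convex penalization (Fan & Li, 2001), and the norm restriction in Theorem 2 resembles the side constraint of Loh & Wainwright (2015). Zhang et al. (2017) prove a result in the direction opposite to ours: for coordinate-separable penalties in sparse regression, some local minimum is slow for every tuning.

Bubeck et al. (2020) memorize well-dispersed data with about $n/d$ neurons and nearly minimal total weight. Our Proposition 2 uses the same neuron count and, as they do, the difference of two nearby ReLUs as a gate. It provides an exact representation of an entire Euclidean ball, which we need both for fitting the noise and for finding a hard target.

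## 5 Technical results

Let $\mathcal F:=\{f_\theta:\|W_l\|_1\le1\text{ for all }l\}$. This class is symmetric and star-shaped, and all of its neurons are bounded by one on $[-1,1]^d$. Homogeneity and the AM–GM inequality give
$$f_\theta\in(\|\theta\|_1/L)^L\mathcal F,\qquad\text{and each }f\in P\mathcal F\text{ equals some }f_\theta\text{ with }\|\theta\|_1\le LP^{1/L}.\tag{2}$$

### 5.1 Technical results for the upper bounds

Fix $z_1,\dots,z_M\in[-1,1]^d$ and independent standard Gaussians $\xi_i$. Write
$$Z(f):=M^{-1/2}\sum_i\xi_if(z_i),\qquad G(T):=\mathbb E\sup_{f\in T}Z(f),\qquad\|f\|_M^2:=M^{-1}\sum_if(z_i)^2.$$

**Proposition 1 (Local Gaussian Width).** *For both activations and every $\delta>0$,*
$$G\bigl(\{f\in\mathcal F:\|f\|_M\le\delta\}\bigr)\le C\sqrt{\log(2p)}\,\min\{1,(d\delta^2)^{1/3}\}.$$

The difference $f_\theta-f^*$ is a network with doubled hidden widths and parameter norm at most $\|\theta\|_1+L$. The next lemma therefore applies to it.

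**Lemma 1 (Empirical Processes).** *Under Assumption 1, with probability at least $1-C/n$, we have $\|u\|_n\le2$, and the following holds for every $t>0$, every network $h$ with at most doubled hidden widths and parameter norm at most $t$, and every $A\ge1/2$:*
$$2|\langle u,h\rangle_n|\le A\|h\|_n^2+C\ell^{3/4}\min\Bigl\{\frac{t^L}{\sqrt n},\ \Bigl(\frac{t^LD}{An^{3/2}}\Bigr)^{1/2},\ \frac1{\sqrt A}\Bigr\},\tag{3}$$
$$\|h\|^2\le2\|h\|_n^2+C\ell^{3/4}\rho_{\rm loc}\qquad\text{if }t\le4L.\tag{4}$$

Since $\min\{\sqrt s,1\}\le s^{1/L}$ for $s\ge0$, inequality (3) implies
$$2|\langle u,h\rangle_n|\le A\|h\|_n^2+C\ell^{3/4}A^{-1/2}\rho_{\rm glo}\,t.\tag{5}$$

### 5.2 Technical results for the lower bounds

Here the activation is ReLU. Let $k\le\log_2n$ be odd and let $q$ be a power of two, with $k+q\le d$. Assume that $w_1\ge2^{k+1}$ and that the other hidden widths are at least two. Denote the first $k$ input coordinates by $a$ and the next $q$ by $v$. We use two distributions.

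- $Q_{\rm cube}$ is uniform on $\{\pm1\}^d$.
- Under $Q_{\rm Had}$, the vector $a$ is uniform on $\{\pm1\}^k$. Independently, $v$ is uniform on the rows of a $q\times q$ Hadamard matrix and their negatives. All other coordinates are zero.

Thus $Q_{\rm Had}$ is uniform on $2^{k+1}q$ points and has centered, pairwise independent coordinates. With $a_S:=\prod_{i\in S}a_i$, define for odd $k'\le k$ and for $q'\le q$
$$V(k',q'):=\operatorname{span}\{a_Sv_j:\ S\subset\{1,\dots,k'\},\ |S|\text{ odd},\ j\le q'\}.$$
Under both distributions, these $2^{k'-1}q'$ functions are orthonormal and $\pm1$-valued. We identify functions that agree on the support.

**Proposition 2 (Euclidean Balls of Networks).** *There is a constant $C_0=C_0(L)$ such that every $g\in V(k',q')$ lies in $P\mathcal F$ for*
$$P=C_0\bigl(k'2^{k'}\bigr)^{3/2}\sqrt{q'}\,\|g\|.$$

Comparing the two propositions yields targets that are small as functions but expensive to approximate.

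**Lemma 2 (Hard Targets).** *Let $8\le B\le8^kq$, and suppose that $B\le8q$ or $d\le8q$. Set $\epsilon^2:=1/(8C_0^2\ell^3B)$. For each of the two distributions, there is an $f^*\in V(k,q)\cap\mathcal F$ with $\|f^*\|=\epsilon$ such that*
$$\|f_\theta-f^*\|\le\epsilon/2\quad\Longrightarrow\quad\|\theta\|_1\ge c\ell^{-3/2}.$$

## 6 Powers of the regularizer

We now replace the penalty in (1) by $r\|\theta\|_1^\alpha$ with $\alpha\in[1,L]$. The endpoints are the objective (1) and scale regularization. Define
$$\rho_\alpha:=\begin{cases}(D/n^{3/2})^{\alpha/L},&\alpha\le L/2,\\ \rho_{\rm loc}\max\{1,D/\sqrt n\}^{1-\alpha/L},&\alpha>L/2.\end{cases}$$

**Theorem 5 (Global Optima for Powers of the Regularizer).**

1. *Theorem 3 holds for the penalty $r\|\theta\|_1^\alpha$ with $\rho_\alpha$ in place of $\rho_{\rm glo}$.*
2. *Assume the conditions of Theorem 4. Suppose that $\alpha\le L/2$, or that $\alpha<L$ and $d\ge n^{1/2+\eta}$ for a fixed $\eta\in(0,1/2]$. Then there are $\kappa=\kappa(\alpha,L)$, a distribution, and a target satisfying Assumption 1 such that, with probability at least $1-C/\sqrt n$, every global optimum for every $r>0$ has $\operatorname{err}[\hat\theta]\ge c\rho_\alpha/\ell^\kappa$.*

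Hence the least $\alpha\in[1,L]$ at which the global optimum reaches $\rho_{\rm loc}$, up to logarithms, is $L/2$ for $d\le\sqrt n$ and $L$ for $d\ge n^{1/2+\eta}$.

## 7 Discussion

For additive $\ell_1$-regularization, a smaller objective value can mean a polynomially larger risk, and tuning does not remove the effect. It already occurs for shallow linear networks with fewer inputs than samples. Restricting attention to networks of moderate norm is therefore a real statistical gain.

Our results have three limitations. First, the depth is fixed and the logarithmic factors are not optimized. Second, we make no claim that the good local minima of ReLU networks can be found efficiently. Third, for ReLU networks, the lower bound on the generalization risk alone uses pairwise independent coordinates. For fully independent coordinates, we bound only $\operatorname{err}+\operatorname{err}_X$, so benign overfitting is not excluded there.

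## A Appendix: Auxiliary results

We use four known facts.

**(F1)** Applying a 1-Lipschitz map, which may depend on $i$, to each value $f(z_i)$ does not increase $G(T)$. This follows from the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).

**(F2)** If $\|f\|_M\le R$ on $T$, then $\sup_TZ-G(T)$ is sub-Gaussian with parameter $R$ (Wainwright, 2019, Theorem 2.26). Hence, for $J$ such sets, $G(\bigcup_jT_j)\le\max_jG(T_j)+R\sqrt{2\log J}$.

**(F3)** Let $\mathcal H$ be star-shaped and uniformly bounded by $\Lambda$. For independent random signs $\varepsilon_i$, set $\mathcal R(\delta):=\mathbb E\sup\{|\langle\varepsilon,h\rangle_n|:h\in\mathcal H,\|h\|\le\delta\}$. If $\mathcal R(\delta)\le\delta^2/\Lambda$, then $\|h\|^2\le2\|h\|_n^2+\delta^2$ for all $h\in\mathcal H$ with probability at least $1-Ce^{-cn\delta^2/\Lambda^2}$ (Wainwright, 2019, Theorem 14.1).

**(F4)** For $k=2m+1$ and $a\in\{\pm1\}^k$, we have $\operatorname{sign}(\sum_ia_i)=\sum_{|S|\text{ odd}}\mu_Sa_S$, where
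$$|\mu_S|=\binom mi\binom{2m}{2i}^{-1}\binom{2m}m4^{-m}\qquad\text{for }|S|=2i+1$$
(O'Donnell, 2014, Theorem 5.19).

**Lemma 3 (Fitting the Noise).** *Let $V$ be spanned by $N\le n$ orthonormal $\pm1$-valued functions. With probability at least $1-C/N$:*

1. *$|\langle u,h\rangle_n|\le\sqrt{2N/n}\,\|h\|$ for all $h\in V$.*
2. *Some $g\in V$ satisfies $\|g\|^2\le4N/n$ and $\|u-g\|_n^2\le\|u\|_n^2-N/(24n)$.*

*Moreover, each fixed $f\in V$ satisfies $\|f\|_n^2\le2\ell\|f\|^2$ with probability at least $1-C/n^2$.*

*Proof.* Let $\Phi\in\mathbb R^{n\times N}$ contain the basis functions evaluated at the inputs, and set $K:=\Phi\Phi^\top/n$. Then $K_{ii}=N/n$, $\operatorname{tr}K=N$, and $|K_{ij}|\le1$. Orthonormality gives $\mathbb E[K_{ij}^2\mid x_i]=N/n^2$ for $i\ne j$. The variables $K_{ij}^2$ with $i<j$ are therefore uncorrelated and have variances at most $N/n^2$. Thus $\operatorname{tr}K^2$ has mean and variance at most $2N$. By Chebyshev's inequality, $\operatorname{tr}K^2\le3N$ with probability at least $1-2/N$. We condition on such inputs.

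The variable $\|\Phi^\top u/n\|_2^2=u^\top Ku/n$ has mean $N/n$ and variance at most $6N/n^2$. The inequalities of Chebyshev and Cauchy–Schwarz give Part 1.

Since $K$ has rank at most $N$, its eigenvalues below $1/2$ sum to at most $N/2$. By Cauchy–Schwarz, the number $J\le N$ of the other eigenvalues is at least $(N/2)^2/(3N)=N/12$. Let $\Pi$ project onto their eigenvectors. With probability at least $1-8/J$, we have $J/2\le\|\Pi u\|_2^2\le2J$. Let $g$ have the coefficients $\Phi^\top K^+\Pi u/n$. Its values at the inputs are $\Pi u$, and $\|g\|^2=(\Pi u)^\top K^+\Pi u/n\le4N/n$. This gives Part 2.

For the last claim, let $\|f\|=1$. Then $f^2\le N\le n$, so $\|f\|_n^2$ is a sum of independent $[0,1]$-valued variables with total mean one. Hence $\mathbb E\exp\|f\|_n^2\le e^{e-1}$, and Markov's inequality applies. ∎

**Lemma 4 (Two Comparisons).** *Let $\hat\theta$ minimize $\|y-f_\theta\|_n^2+r\|\theta\|_1^\alpha$. Then*
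$$r\|\hat\theta\|_1^\alpha\le\|f^*\|_n^2+2\langle u,f_{\hat\theta}\rangle_n.\tag{6}$$
*If $g$ is as in Lemma 3, $f_{\theta^\circ}=f^*+g$, and $r\|\theta^\circ\|_1^\alpha\le N/(48n)$, then*
$$\langle u,f_{\hat\theta}-f^*\rangle_n\ge N/(96n).\tag{7}$$

*Proof.* Comparison with $\theta=0$ gives $r\|\hat\theta\|_1^\alpha\le2\langle f^*+u,f_{\hat\theta}\rangle_n-\|f_{\hat\theta}\|_n^2$, which implies (6). Comparison with $\theta^\circ$ gives $\|u-(f_{\hat\theta}-f^*)\|_n^2\le\|u\|_n^2-N/(48n)$. Expanding the square yields (7). ∎

## B Appendix: Proofs for linear networks

### B.1 Proof of Theorem 1

Part 3 follows from Theorem 2. For the other parts, set
$$r_0:=\frac{d}{48nL}\Bigl(\frac{\sqrt n}{3d}\Bigr)^{1/L},\qquad s:=\lceil9/r_0\rceil,\qquad\epsilon^2:=1/s.$$
Then $r_0$ is a constant multiple of $\rho_{\rm lin}$, $s\le d$, and $r_0/10\le\epsilon^2\le r_0/9$. Take $f^*(x)=\beta^{*\top}x:=s^{-1}\sum_{j\le s}x_j$, so that $f^*\in\mathcal F$ and $\|f^*\|=\epsilon$. Write $f_{\hat\theta}(x)=\hat\beta^\top x$.

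We work on the event of Lemma 3 for the linear functions, where $N=d$. We also assume
$$\|f^*\|_n^2\le2\epsilon^2,\qquad\max_{j\le d}\Bigl|\frac1n\sum_iu_i(x_i)_j\Bigr|\le2\sqrt{\log n/n}.$$
These two bounds hold with probability at least $1-C/n$. The first follows from $\mathbb E(f^*)^4\le3\epsilon^4$ and Chebyshev's inequality, and the second from Gaussian tails.

*Step 1: $r\le r_0$.* The coefficient vector of $f^*+g$ has $\ell_1$-norm at most $1+2d/\sqrt n\le3d/\sqrt n$. A single chain of neurons represents it with $\|\theta^\circ\|_1\le L(3d/\sqrt n)^{1/L}$, so (7) applies. Part 1 of Lemma 3 then gives $\operatorname{err}[\hat\theta]\ge cd/n\ge c\rho_{\rm lin}$.

*Step 2: $r>r_0$.* Suppose that $\|\hat\beta-\beta^*\|_2\le\epsilon/2$. Then
$$\tfrac12=1-\sqrt s\,\epsilon/2\le\|\hat\beta\|_1\le2\epsilon\sqrt d.$$
We use 1. Hölder's inequality, 2. the upper bound on $\|\hat\beta\|_1$, and 3. the estimate $\epsilon^2n/d\le(\sqrt n/d)^{1/L}\le n^{-\eta/L}$ to obtain
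$$\begin{aligned}2\langle u,f_{\hat\theta}\rangle_n&\le4\sqrt{\log n/n}\,\|\hat\beta\|_1\\&\le4\sqrt{\log n}\,\rho_{\rm lin}\bigl(2\epsilon\sqrt{n/d}\bigr)^{1-1/L}\|\hat\beta\|_1^{1/L}\\&\le\tfrac{r_0}2\|\hat\beta\|_1^{1/L}.\end{aligned}$$
Since $\|\hat\theta\|_1\ge\|\hat\beta\|_1^{1/L}\ge1/2$, inequality (6) gives $r_0/4\le2\epsilon^2$. This contradicts $\epsilon^2\le r_0/9$. Hence $\operatorname{err}[\hat\theta]>\epsilon^2/4\ge c\rho_{\rm lin}$. ∎

## C Appendix: Proofs for ReLU networks

### C.1 Proof of Theorem 2

We work on the event of Lemma 1 and set $h:=f_\theta-f^*$. The condition on $F_r[\theta]$ gives
$$\|h\|_n^2+r\|\theta\|_1\le2\langle u,h\rangle_n+r(L+1).$$
For $t=4L$ and $A=1/2$, the minimum in (3) is at most $C\rho_{\rm loc}$. For large $\nu$, we thus have $2\langle u,h\rangle_n\le\|h\|_n^2/2+r$. Therefore
$$\|h\|_n^2/2+r\|\theta\|_1\le r(L+2)\le2Lr.$$
Together with (4), this proves the bounds. A minimizer over the ball of radius $3L$ meets the conditions, so it lies in the interior of that ball. ∎

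### C.2 Proof of Theorem 3

Set $h:=f_{\hat\theta}-f^*$. For large $\nu$, comparison with $\theta^*$ and inequality (5) give
$$\|h\|_n^2+r\|\hat\theta\|_1\le\tfrac12\|h\|_n^2+\tfrac r2\bigl(\|\hat\theta\|_1+L\bigr)+rL.$$
Hence $\|\hat\theta\|_1\le3L$, and Theorem 2 applies. ∎

### C.3 Proof of Theorem 4

*Step 1: the distribution and the target.* Let $q$ be the largest power of two with $q\le D/4$, so that $8q>D$. Let $k$ be the largest odd integer with $2^{k+1}q\le n$. Then $k+q\le d$ and $2^{k+1}\le w_1$, so Section 5.2 applies. The space $V:=V(k,q)$ has dimension $N\in(n/16,n/4]$. Let $Q$ be $Q_{\rm cube}$ or $Q_{\rm Had}$.

We apply Lemma 2 with $B:=\ell^4/\rho_{\rm glo}$. To check its conditions, recall that $\ell=n^{o(1)}$. This gives
$$8\le B\le\ell^4(n^{3/2}/D)^{1/2}\le(n^{3/2}/D)^2/512\le8^kq.$$
If $d\le n$, then $d\le8q$. Otherwise, $B\le\ell^4n^{1/4}\le8q$. We obtain a target with $\epsilon^2=\rho_{\rm glo}/(8C_0^2\ell^7)$.

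We work on the events of Lemmas 1 and 3, including $\|f^*\|_n^2\le2\ell\epsilon^2$. These events do not depend on $r$. Set $\hat h:=f_{\hat\theta}-f^*$.

*Step 2: small tuning parameters.* With $g$ from Lemma 3, we have $f^*+g\in V$ and $\|f^*+g\|\le2$. By Proposition 2 and (2), this function is a network with
$$\|\theta^\circ\|_1\le C\bigl(\ell^{3/2}n^{3/2}/D\bigr)^{1/L}\le C\ell^{3/4}/\rho_{\rm glo}.$$
Set $r_0:=c_0\rho_{\rm glo}/\ell^{3/4}$ with a small constant $c_0$. For $r\le r_0$, inequality (7) gives $\langle u,\hat h\rangle_n\ge c$. Since $\|u\|_n\le2$, it follows that $\operatorname{err}_X[\hat\theta]\ge c$.

*Step 3: large tuning parameters.* Let $r>r_0$. Choose $A=C\ell^3$ so large that the coefficient of $t$ in (5) is at most $r_0/2$. Applying (5) to $f_{\hat\theta}$ in (6) gives
$$\tfrac{r_0}2\|\hat\theta\|_1\le\|f^*\|_n^2+A\|f_{\hat\theta}\|_n^2.$$
Suppose that $\operatorname{err}_X[\hat\theta]\le\ell\epsilon^2$. Then $\|f_{\hat\theta}\|_n^2\le6\ell\epsilon^2$, and so
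$$\|\hat\theta\|_1\le C\ell^4\epsilon^2/r_0\le C\ell^{-9/4}.$$
For large $n$, this is below the threshold $c\ell^{-3/2}$ of Lemma 2. We conclude that
$$\operatorname{err}_X[\hat\theta]>\ell\epsilon^2\qquad\text{or}\qquad\operatorname{err}[\hat\theta]>\epsilon^2/4.\tag{8}$$
Steps 2 and 3 prove the claims for $Q_{\rm cube}$.

*Step 4: the generalization risk.* The distribution $Q_{\rm Had}$ is uniform on $4N\le n$ points, and $4N$ is a power of two. The whole space $L^2(Q_{\rm Had})$ therefore has an orthonormal $\pm1$-valued basis. We apply Lemma 3 to this space, using its last claim for the indicator of each support point. With probability at least $1-C/N$, every function $h$ then satisfies
$$|\langle u,h\rangle_n|\le\sqrt{8N/n}\,\|h\|,\qquad\|h\|_n^2\le2\ell\|h\|^2.\tag{9}$$
The first inequality turns Step 2 into $\operatorname{err}[\hat\theta]\ge c$. The second turns (8) into $\operatorname{err}[\hat\theta]>\epsilon^2/4$. ∎

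### C.4 Proof of Proposition 1

We split $\mathcal F$ into few cells of small Gaussian width. Set $\gamma:=\sqrt{2\log(2p)}\ge1$ and fix an integer $m\ge1$.

*Step 1: the cells.* Round the entries of $W_1$ toward zero to multiples of $1/(md)$. Round all other entries toward zero to multiples of $1/m$. The result $\bar\theta$ is described by a vector in $\mathbb Z^p$ of $\ell_1$-norm at most $Lmd$. Hence it takes at most $(2p+1)^{Lmd}$ values. A cell consists of all parameters with $\max_l\|W_l\|_1\le1$ and a given $\bar\theta$.

*Step 2: one cell.* Let $\psi_{l,j}$ and $\bar\psi_{l,j}$ be the pre-activations of neuron $j$ in layer $l$ under $\theta$ and $\bar\theta$. Let $T_{l,j}$ be the set of differences $\psi_{l,j}-\bar\psi_{l,j}$ as $\theta$ ranges over the cell. We claim that
$$\sup_{f\in T_{l,j}}\|f\|_\infty\le l/m,\qquad G(T_{l,j})\le l^2\gamma/m,$$
where the sup-norm is taken over $[-1,1]^d$.

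Each row of $W_1-\bar W_1$ has $\ell_1$-norm at most $1/m$. Thus $mT_{1,j}$ lies in the convex hull of the $2d$ signed coordinate functions, which proves the claim for $l=1$.

For the induction step, write $W=W_{l+1}$ and
$$\psi_{l+1,i}-\bar\psi_{l+1,i}=\sum_jW_{ij}\bigl(\sigma(\psi_{l,j})-\sigma(\bar\psi_{l,j})\bigr)+\sum_j(W_{ij}-\bar W_{ij})\sigma(\bar\psi_{l,j}).$$
The first sum lies in the convex hull of $2w_l\le2p$ sets, each a pointwise contraction of some $T_{l,j}$. It is bounded by $l/m$. By (F1) and (F2), it contributes Gaussian width at most $(l^2+l)\gamma/m$.

In the second sum, the functions $\sigma(\bar\psi_{l,j})$ are fixed, and their sup-norms add up to at most $\|\bar W_l\|_1\le1$. This sum is therefore bounded by $1/m$. It contributes Gaussian width at most $m^{-1}\sum_j\mathbb E|Z(\sigma(\bar\psi_{l,j}))|\le1/m$. Since $l^2+l+1\le(l+1)^2$, the claim follows.

*Step 3: all cells.* Gaussian width is translation invariant, so the functions of each cell have width at most $L^2\gamma/m$. We intersect the cells with $\{\|f\|_M\le\delta\}$ and use (F2) to obtain the bound
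$$L^2\gamma/m+\delta\sqrt{2Lmd\log(2p+1)}.$$
If $d\delta^2\le1$, the choice $m=\lceil(d\delta^2)^{-1/3}\rceil$ gives the result. Otherwise, run Step 2 on all of $\mathcal F$ with $\bar\theta=0$ and $m=1$. The second sum then vanishes, and we obtain $G(\mathcal F)\le L^2\gamma$. ∎

### C.5 Proof of Lemma 1

Let $\mathcal F'$ be the class $\mathcal F$ with doubled hidden widths. It has at most $4p$ parameters. Chebyshev's inequality gives $\|u\|_n\le2$ with probability at least $1-1/n$.

*Step 1: inequality (3).* Condition on the inputs and apply Proposition 1 to $\mathcal F'$ with $\delta_j=2^{-j}$ for $j\ge0$. By (F2) and a union bound, with probability at least $1-1/n$, each supremum exceeds its mean by at most
$$\delta_j\sqrt{2\log(2^{j+1}n)}\le C\sqrt\ell\,\delta_j^{2/3}.$$
This is absorbed in the bound of Proposition 1. Since $h\in t^L\mathcal F'$, rescaling gives
$$|\langle u,h\rangle_n|\le C\sqrt{\ell/n}\,\min\bigl\{t^L,(t^Ld\|h\|_n^2)^{1/3}\bigr\}.$$
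Also, $|\langle u,h\rangle_n|\le2\|h\|_n$. The geometric mean of the bounds $C\sqrt{\ell/n}\,t^L$ and $2\|h\|_n$, with weights $1/3$ and $2/3$, shows that $d$ can be replaced by $n$ in the display, and hence by $D$. Now (3) follows from Young's inequality in the forms
$$s\delta^{2/3}\le A\delta^2+s^{3/2}A^{-1/2},\qquad4\delta\le A\delta^2+4/A.$$

*Step 2: inequality (4).* We use (F3) with $\Lambda=4^L$ and $\mathcal H=\Lambda\mathcal F'$, which contains $h$ by (2). Set $\hat\delta:=\sup\{\|h\|_n:h\in\mathcal H,\|h\|\le\delta\}$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Proposition 1 and Young's inequality therefore give
$$\mathcal R(\delta)\le C\sqrt{\ell/n}\;\mathbb E\min\{1,(d\hat\delta^2)^{1/3}\}\le\frac{\mathbb E\hat\delta^2}{16\Lambda}+C\ell^{3/4}\rho_{\rm loc}.$$
Symmetrization and contraction give $\mathbb E\hat\delta^2\le\delta^2+8\Lambda\mathcal R(\delta)$. Hence $\mathcal R(\delta)\le\delta^2/(8\Lambda)+C\ell^{3/4}\rho_{\rm loc}$. The condition of (F3) thus holds when $\delta^2$ is a large constant multiple of $\ell^{3/4}\rho_{\rm loc}$. Since $n\rho_{\rm loc}\ge n^{1/4}$, the failure probability is at most $C/n$. ∎

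### C.6 Proof of Proposition 2

We drop the primes and ignore unused input coordinates.

*Step 1: no odd Fourier coefficient of majority is too small.* We use 1. Vandermonde's identity, 2. the log-concavity of binomial coefficients, and 3. Cauchy–Schwarz to obtain
$$\binom{2m}{2i}=\sum_j\binom mj\binom m{2i-j}\le\binom mi\sum_j\sqrt{\binom mj\binom m{2i-j}}\le2^m\binom mi.$$
Since $\binom{2m}m4^{-m}\ge1/(2\sqrt k)$ for $k=2m+1$, fact (F4) gives $\mu_S^2\ge1/(4k2^k)$ for all odd $|S|$.

*Step 2: the representation.* Write $g=\sum_{|S|\text{ odd}}a_Sg_S^\top v$ with $g_S\in\mathbb R^q$. For $b\in\{\pm1\}^k$, set
$$\omega_b:=2^{1-k}\sum_{|S|\text{ odd}}b_Sg_S/\mu_S.$$
The orthogonality of the characters $b_S$ gives
$$\sum_b\omega_b=0,\qquad\sum_bb_S\omega_b=2g_S/\mu_S,\qquad\sum_b\|\omega_b\|_2^2\le16k\|g\|^2.$$
Because $b^\top a$ is an odd integer and $|\omega_b^\top v|\le\|\omega_b\|_1$, we have
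$$\sigma\bigl(\|\omega_b\|_1b^\top a+\omega_b^\top v\bigr)-\sigma\bigl(\|\omega_b\|_1b^\top a\bigr)=\frac{1+\operatorname{sign}(b^\top a)}2\,\omega_b^\top v.$$
Since $\operatorname{sign}(b^\top a)=\sum_S\mu_Sa_Sb_S$, the sum of the right-hand side over $b$ equals $g$.

*Step 3: the norms.* This shallow network has $2^{k+1}$ neurons, $\|W_2\|_1=2^{k+1}$, and
$$\|W_1\|_1\le(2k+1)\sum_b\|\omega_b\|_1\le12k^{3/2}\sqrt{2^kq}\,\|g\|.$$
The product of the two norms is at most $24(k2^k)^{3/2}\sqrt q\,\|g\|$. For $L\ge3$, we pass $\sigma(g)$ and $\sigma(-g)$ through the remaining hidden layers and subtract them at the output. This multiplies the product by $2^{L-1}$. ∎

### C.7 Proof of Lemma 2

We choose a subspace $V':=V(k',q')$, of dimension $N'$, with $8^{k'}q'\le B$.

*Case 1: $B\le8q$.* Take $k'=1$ and $q'=\lfloor B/8\rfloor$. Then $N'\ge B/16$.

*Case 2: $B>8q$.* Take $q'=q$ and the largest odd $k'$ with $8^{k'}q\le B$. Then $k'\le k$ and $N'\ge B^{1/3}q^{2/3}/8$. By assumption, $d\le8q$ in this case.

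Since $k'\le2\ell$, Proposition 2 shows that the sphere of radius $\epsilon$ in $V'$ lies in $\mathcal F$. Suppose that every point of this sphere is within $\epsilon/2$ of an element of $P\mathcal F$. Let $\zeta$ be a standard Gaussian vector in $V'$, and set $T:=\{f\in P\mathcal F:\|f\|\le2\epsilon\}$. Approximating $\epsilon\zeta/\|\zeta\|$ gives
$$\mathbb E\sup_{f\in T}\langle\zeta,f\rangle_{L^2(Q)}\ge\tfrac\epsilon2\,\mathbb E\|\zeta\|\ge\tfrac\epsilon4\sqrt{N'}.$$
The distribution $Q$ is uniform on finitely many points, which we take as $z_1,\dots,z_M$. The vector $\zeta$ is distributed as the projection onto $V'$ of a standard Gaussian vector in $L^2(Q)$. By Jensen's inequality, the left-hand side is thus at most $G(T)$. Proposition 1 now yields
$$\epsilon\sqrt{N'}\le C\sqrt\ell\,\min\{P,(Pd\epsilon^2)^{1/3}\}.$$
In Case 1, this forces $P\ge c\ell^{-2}$. In Case 2, it forces
$$P\ge c\ell^{-3/2}\epsilon\sqrt B\,q/d\ge c\ell^{-3}.$$
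So if $P$ is a sufficiently small constant multiple of $\ell^{-3}$, some $f^*$ on the sphere has no element of $P\mathcal F$ within distance $\epsilon/2$. By (2), every network that close to $f^*$ has $\|\theta\|_1>LP^{1/L}\ge c\ell^{-3/2}$. ∎

## D Appendix: Proofs for powers of the regularizer

### D.1 Proof of Theorem 5

Set $\lambda:=\min\{1/2,1-\alpha/L\}$. If $\alpha\le L/2$ or $D\ge\sqrt n$, inequality (3) implies
$$2|\langle u,h\rangle_n|\le A\|h\|_n^2+C\ell^{3/4}A^{-\lambda}\rho_\alpha t^\alpha.\tag{10}$$
For $\alpha\le L/2$, this follows from $\min\{\sqrt s,1\}\le s^{\alpha/L}$. Otherwise, take the geometric mean of the first two entries of the minimum, with weights $2\alpha/L-1$ and $2-2\alpha/L$. In the remaining case, where $\alpha>L/2$ and $D<\sqrt n$, the second entry gives (10) for $A=1/2$ and $t\ge1$.

*Part 1.* Apply (10) to $h=f_{\hat\theta}-f^*$ with $A=1/2$ and $t=\|\hat\theta\|_1+L$. For large $\nu$, comparison with $\theta^*$ gives
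$$\|h\|_n^2+r\|\hat\theta\|_1^\alpha\le\tfrac12\|h\|_n^2+\tfrac r2\bigl(\|\hat\theta\|_1^\alpha+L^\alpha\bigr)+rL^\alpha.$$
Hence $\|\hat\theta\|_1\le3L$ and $\|h\|_n^2\le Cr$. Inequality (4) and $\rho_{\rm loc}\le\rho_\alpha$ finish the proof.

*Part 2.* We use $Q_{\rm Had}$ with $q$ as in Section C.3. We take $k$ as in that section if $\alpha\le L/2$, and $k=1$ otherwise. In both cases, $N:=\dim V(k,q)$ satisfies $\sqrt n\le N\le n/4$ and $\rho_\alpha\le CN/n$. Set
$$\kappa:=\frac3{2\lambda}+\frac{3\alpha}2+2,\qquad B:=\frac{\ell^{\kappa-3}}{\rho_\alpha},\qquad r_0:=\frac{c_0\rho_\alpha}{\ell^{3/4}}.$$
For $\alpha\le L/2$, the conditions of Lemma 2 follow as in Section C.3, because $B\le\ell^\kappa(n^{3/2}/D)^{1/2}$. For $\alpha>L/2$, they follow from $8\le B\le\ell^\kappa\sqrt n\le8q$. We obtain a target with $\epsilon^2=\rho_\alpha/(8C_0^2\ell^\kappa)$. The events used in Section C.3, including (9), hold with probability at least $1-C/N$.

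Let $r\le r_0$. We have $\|f^*+g\|\le C\sqrt{N/n}$. Proposition 2 represents $f^*+g$ with
$$\|\theta^\circ\|_1^\alpha\le\begin{cases}C(\ell^{3/2}n^{3/2}/D)^{\alpha/L},&\alpha\le L/2,\\C(D/\sqrt n)^{\alpha/L},&\alpha>L/2.\end{cases}$$
Both bounds are at most $C\ell^{3/4}N/(n\rho_\alpha)$. For small $c_0$, inequalities (7) and (9) therefore give $\operatorname{err}[\hat\theta]\ge cN/n\ge c\rho_\alpha$.

Let $r>r_0$, and suppose that $\operatorname{err}[\hat\theta]\le\epsilon^2/4$. By (9), both $\|f^*\|_n^2$ and $\|f_{\hat\theta}\|_n^2$ are at most $C\ell\epsilon^2$. Choose $A=C\ell^{3/(2\lambda)}$ so that the coefficient of $t^\alpha$ in (10) is at most $r_0/2$. Then (6) gives
$$\|\hat\theta\|_1^\alpha\le CA\ell\epsilon^2/r_0\le C\ell^{-3\alpha/2-1/4}.$$
For large $n$, this contradicts Lemma 2. Hence $\operatorname{err}[\hat\theta]>\epsilon^2/4$. ∎
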